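\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hw}{\hat{w}}
\newcommand{\err}{\operatorname{err}}

\title{Dropping Diffusions for a Simpler Analysis of\\ Online Multiview Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial least squares extracts the directions along which two views of the same data covary most. Chen, Yang, Li and Zhao studied a projection-free stochastic gradient algorithm for this nonconvex problem. By joining three continuous-time approximations, they found that it reaches squared error $\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, even from a saddle point. We give a short proof of this rate that works directly with the iterates. We first divide them by a predictable scalar, which turns the update into a linear recursion; second moments and one use of the classical central limit theorem then finish the argument. The proof keeps the dependence on the dimension and the eigengap. It needs only fourth moments, and it covers every initialization that satisfies a single nondegeneracy condition.
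\end{abstract}

\section{Introduction}

Many data sets describe each object in two ways, such as an image and its caption. Model the two views as random vectors $X\in\RR^m$ and $Y\in\RR^d$, and put $\Sigma_{XY}=\EE XY^\top$. Rank-one partial least squares (PLS) looks for their strongest common factor,
\begin{align}\label{pls}
(\hat u,\hat v)\in\operatorname*{argmax}_{u\in\RR^m,\,v\in\RR^d}\ u^\top\Sigma_{XY}v\quad\text{subject to}\quad\norm{u}=\norm{v}=1.
\end{align}
In the online setting, independent samples arrive one by one and are not stored.

Nonconvex stochastic algorithms for \eqref{pls} were proposed by \citet{arora2012}. A convex relaxation of \citet{arora2016} has a guarantee of about $\epsilon^{-2}$ iterations, but updates and projects an $m\times d$ matrix. \citet{chen2017} consider a Hebbian algorithm that keeps two vectors and never projects. Their main result, the corollary that closes their Section 5.3, is that for $m=d$ and sufficiently small $\epsilon$, a constant step size gives squared error at most $3\epsilon$ with probability at least $3/4$ after
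\begin{align}\label{rate}
N=O\left[\frac{d}{\epsilon(\lambda_1-\lambda_2)^2}\log\frac{d}{\epsilon}\right]
\end{align}
iterations. Here $\lambda_1>\lambda_2$ are the top singular values of $\Sigma_{XY}$, and the run starts at a saddle point.

Their derivation cuts the run into three phases. It uses a weak convergence theorem for each phase, with an unstable Ornstein--Uhlenbeck process, an ordinary differential equation and a stable Ornstein--Uhlenbeck process as the limits, and then adds three crossing times. These times are computed for the limit processes, over windows that grow as the step size shrinks, so further estimates are needed to transfer them to the iterates. The authors name the connection with discrete-time proofs as a future direction. \citet{li2017} give the parallel argument for principal component analysis (PCA), and describe it as heuristic.

The closest discrete-time proofs that we know concern PCA. \citet{jain2016} treat the normalized Oja iteration as a product of random matrices, and bound its leading and orthogonal parts separately; \citet{pham2026} extend this to higher rank. Both state their bounds for bounded samples and a random start. \citet{chou2020} analyze the unnormalized rule of \citet{oja1982}, using two linearizations, stopping times and martingale concentration. They assume samples on the unit sphere and a warm or random start. None of these results gives \eqref{rate}. At a saddle point there is no initial signal to amplify, and the matrices in PLS are unbounded and indefinite, so the iterates can be pushed away from the sphere.

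We prove \eqref{rate} without splitting the run into phases. After division by a scalar, the iterates follow a linear recursion, and three estimates on that recursion suffice.
\begin{enumerate}
\item The component orthogonal to the optimum contracts in mean square, and the component along the optimum is a martingale.
\item This martingale is close to a sum of independent variables, so it is unlikely to end near zero.
\item The distance from the sphere, divided by a power of the same scalar, also contracts.
\end{enumerate}
Beyond Markov's inequality and basic facts about martingales, the only tool is the Lindeberg central limit theorem. We need no tightness, generators or stochastic differential equations, and no concentration inequality or truncation of the data.

Several ingredients have precedents. The rescaling is a discrete form of the explicit solution of Oja's flow \citep{yan1994}, which \citet{chen2017} also use, and it is related to the ``ODE trick'' of \citet{chou2020}. The plan of estimating the two components separately is that of \citet{jain2016}. The independent sum in the second estimate is a first-order term of the kind used by \citet{lunde2021}, and it replaces the stochastic integral in the first phase of \citet{chen2017}. Our contribution is to make this plan work for the projection-free update from a deterministic start, for which the third estimate is essential.

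\medskip
\noindent\textbf{Notations}: We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\xi}_{L^2}=(\EE\norm{\xi}^2)^{1/2}$. The relation $\xi=O_\PP(t)$ means that $\xi/t$ is bounded in probability, and $\xi=o_\PP(t)$ means that $\xi/t\to0$ in probability.

\section{Stochastic Nonconvex Optimization}

Let $(X_k,Y_k)$, $k\ge0$, be independent copies of $(X,Y)$. With step size $\eta>0$, the algorithm of \citet{chen2017} computes $s_k=u_k^\top X_kY_k^\top v_k$ and sets
\begin{align}\label{update}
u_{k+1}=u_k+\eta\big(X_kY_k^\top v_k-s_ku_k\big),\qquad v_{k+1}=v_k+\eta\big(Y_kX_k^\top u_k-s_kv_k\big).
\end{align}
As they do, we stack the two views:
\[
w_k=\frac1{\sqrt2}\begin{pmatrix}u_k\\v_k\end{pmatrix},\qquad
\hw=\frac1{\sqrt2}\begin{pmatrix}\hat u\\\hat v\end{pmatrix},\qquad
A=\begin{pmatrix}0&XY^\top\\YX^\top&0\end{pmatrix}.
\]
Let $A_k$ be the copy of $A$ formed from $(X_k,Y_k)$. Then \eqref{update} reads
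\begin{align}\label{stacked}
w_{k+1}=w_k+\eta(A_k-s_kI)w_k,\qquad s_k=w_k^\top A_kw_k.
\end{align}
Both $(\hat u,\hat v)$ and $(-\hat u,-\hat v)$ solve \eqref{pls}. Like \citet{chen2017}, we do not distinguish them, and measure the error by
\[
\err_k=\min_{\pm}\big(\norm{u_k\mp\hat u}^2+\norm{v_k\mp\hat v}^2\big)=2\min_\pm\norm{w_k\mp\hw}^2.
\]

\section{Optimization Landscape}\label{sec:landscape}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\Sigma_{XY}$, padded with zeros.

\begin{assumption}\label{data}
We have $\EE\big[\norm{X}^2\norm{Y}^2\big]<\infty$ and $\gamma:=\lambda_1-\lambda_2>0$.
\end{assumption}

The moment condition says that $\EE\norm{A}^2<\infty$, and holds whenever both views have finite fourth moments. The nonzero eigenvalues of $Q=\EE A$ are the nonzero numbers $\pm\lambda_i$, and $Q\hw=\lambda_1\hw$. Hence the symmetric matrix $\Gamma=\lambda_1I-Q$ satisfies
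\begin{align}\label{spectrum}
\Gamma\hw=0,\qquad\text{and its other eigenvalues lie in }[\gamma,2\lambda_1].
\end{align}
For a vector $w$, write $w^\perp=w-(\hw^\top w)\hw$. If $\hw^\top w\ne0$, then
\begin{align}\label{split}
\min_\pm\norm{w\mp\hw}\le\big|\norm{w}^2-1\big|+\frac{\norm{w^\perp}}{|\hw^\top w|}.
\end{align}
Indeed, the first term bounds the distance from $w$ to $w/\norm{w}$. The second is the tangent of the angle between $w/\norm{w}$ and the nearer of $\pm\hw$, so it bounds the chord joining them.

The nonoptimal stationary points of \eqref{pls} correspond to eigenvectors of $Q$ orthogonal to $\hw$. Only sampling noise can move the algorithm from such a point toward $\hw$. This motivates our condition on the start.

\begin{assumption}\label{start}
The vectors $u_0,v_0$ are deterministic, have unit length, and satisfy $\norm{\hw^\top Aw_0}_{L^2}\ge\beta_0$ for a constant $\beta_0>0$. They may depend on $\eta$.
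\end{assumption}

Any fixed start with $\hw^\top w_0\ne0$ qualifies, because $\EE\,\hw^\top Aw_0=\lambda_1\hw^\top w_0$. At the saddle point used by \citet{chen2017}, the assumption says that their diffusion coefficient $\beta_{12}$ is nonzero. They need this too, since their escape time divides by $\beta_{12}^2$. More generally, $2\hw^\top Aw_0=X^\top(\hat uv_0^\top+u_0\hat v^\top)Y$, so if $(X,Y)$ has a density, every fixed start other than $\pm(\hat u,-\hat v)$ qualifies. The assumption cannot simply be dropped: if $X=Y$ is supported on the coordinate axes and $u_0=v_0$ is a coordinate vector, then \eqref{update} never moves.

Finally, we measure the noise at the optimum by any number $\sigma>0$ such that
\begin{align}\label{sigma}
\EE\norm{(A\hw)^\perp}^2\le\sigma^2.
\end{align}

\section{Linear Dynamics by Rescaling}\label{sec:linear}

Assumptions \ref{data} and \ref{start} are in force from now on. Fix $K>1$ and put
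\begin{align}\label{horizon}
N=\left\lceil\frac{K}{\gamma\eta}\log\frac1\eta\right\rceil,\qquad \kappa=\eta\sqrt N,\qquad\text{so that}\quad\kappa^2=O\Big(\eta\log\frac1\eta\Big).
\end{align}
All statements are for sufficiently small $\eta$, and all limits are as $\eta\to0$. The letter $C$ denotes positive constants that may change from line to line but do not depend on $\eta$, $k$ or $w_0$. Let $\cF_k$ be generated by the first $k$ samples, and write $\EE_k=\EE[\,\cdot\mid\cF_k]$.

We follow the algorithm until it strays from the sphere. Define
\[
r_k=\norm{w_k}^2-1,\qquad\rho_k=w_k^\top Qw_k,\qquad\tau=N\wedge\inf\{k:|r_k|>1/2\}.
\]
Before time $\tau$, one step multiplies $\hw^\top w_k$ on average by $1+\eta(\lambda_1-\rho_k)$. This is the factor that we divide out. Set
\begin{align*}
a_k&=1+\eta(\lambda_1-\rho_k)\mathbf 1_{\{k<\tau\}},& G_k&=a_0a_1\cdots a_{k-1},\\
\Xi_k&=A_k-Q-(s_k-\rho_k)\mathbf 1_{\{k<\tau\}}I,& \eta_k&=\eta/a_k,
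\end{align*}
with $G_0=1$, and define $z_0,\dots,z_N$ by
\begin{align}\label{linear}
z_0=w_0,\qquad z_{k+1}=(I-\eta_k\Gamma)z_k+\eta_k\Xi_kz_k.
\end{align}

\begin{proposition}\label{rescale}
We have $w_k=G_kz_k$ for $k\le\tau$. For every $k<N$, the variable $\eta_k$ is $\cF_k$-measurable, and
\begin{align}\label{coeff}
|\eta_k-\eta|\le C\eta^2,\qquad\EE_k\Xi_k=0,\qquad\EE_k\norm{\Xi_k}^2\le C.
\end{align}
\end{proposition}

Appendix \ref{app:rescale} contains the proof. The nonlinearity survives only in a small change of step size and in a centered multiple of the identity. Neither mixes the direction $\hw$ with its complement. Since \eqref{linear} continues past $\tau$, we can study it first and show afterwards that $\tau=N$ with high probability.

\section{Global Convergence by Second Moments}\label{sec:global}

Write $M_k=\hw^\top z_k$ and $\mu=\norm{M_N}_{L^2}$. In view of \eqref{split}, we need an upper bound on $\norm{z_N^\perp}$, a lower bound on $|M_N|$, and an upper bound on $|r_N|$.

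\subsection{Step I: Contraction of the Orthogonal Component}

\begin{proposition}\label{moments}
The sequence $M_k$ is a martingale, and $\EE[\norm{z_N}^2\mid\cF_\theta]\le2\norm{z_\theta}^2$ for every stopping time $\theta\le N$. For all $k\le N$,
\begin{align}\label{perp}
\EE\norm{z_k}^2\le2\qquad\text{and}\qquad\EE\norm{z_k^\perp}^2\le2e^{-2\gamma\eta k}+\frac{2\eta\sigma^2}{\gamma}\,\mu^2.
\end{align}
\end{proposition}

The proof, in Appendix \ref{app:moments}, consists of squaring \eqref{linear}. The last term in \eqref{perp} is proportional to $\mu^2$, so the size of the signal will cancel in the ratio $\norm{z_N^\perp}/|M_N|$.

\subsection{Step II: Anticoncentration of the Leading Component}

\begin{proposition}\label{smallball}
We have $\mu^2\ge\eta/C$. For every fixed $\delta\in(0,1/4]$,
\[
\limsup_{\eta\to0}\PP\big(|M_N|\le\delta\mu\big)\le2\delta.
\]
\end{proposition}

Appendix \ref{app:smallball} proves this by replacing $z_k$, inside the increments of $M_k$, with a deterministic vector. It is the only place where $\beta_0$ enters. Thus, even at a saddle point, the noise creates a signal of order $\sqrt\eta$.

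\subsection{Step III: Control of the Norm}

\begin{proposition}\label{sphere}
We have $\PP(\tau=N)\to1$ and $r_N=o_\PP(\sqrt\eta)$.
\end{proposition}

The proof is in Appendix \ref{app:sphere}, and its idea is as follows. One step multiplies $r_k$ on average by $1-2\eta\rho_k$, which exceeds one when the objective is negative. For $|r_k|/G_k^{3/2}$ the factor is about $1-\eta(3\lambda_1+\rho_k)/2$, which is below one until time $\tau$. This quantity therefore stays of order $\eta$, up to a logarithm. By Step II, undoing the division costs only a factor of order $\eta^{-3/4}$.

The three steps give the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{data} and \ref{start} and the bound \eqref{sigma} hold, and fix $\nu\in(0,1)$ and $K>1$. There is $\epsilon_0>0$, depending only on the law of $(X,Y)$ and on $\beta_0,\sigma,\nu,K$, with the following property. For $0<\epsilon\le\epsilon_0$, the algorithm \eqref{update} with
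\[
\eta=\Big(\frac\nu5\Big)^3\,\frac{\epsilon(\lambda_1-\lambda_2)}{\sigma^2}
\qquad\text{and}\qquad
N=\left\lceil\frac{K}{(\lambda_1-\lambda_2)\eta}\log\frac1\eta\right\rceil
\]
satisfies $\err_N\le3\epsilon$ with probability at least $1-\nu$.
\end{theorem}

To put this in the form of \citet{chen2017}, take $m=d$. Let $(\bar u_i,\bar v_i)$ be the singular pairs of $\Sigma_{XY}$, and let $P_i$ and $P_{d+i}$ be the stacked vectors $(\bar u_i,\bar v_i)/\sqrt2$ and $(\bar u_i,-\bar v_i)/\sqrt2$, with $P_1=\hw$. Put $\beta_{ij}^2=\EE(P_i^\top AP_j)^2$. For $i\neq j$ these are the squared diffusion coefficients of their Appendix C.1.\footnote{They evaluate these second moments in terms of the latent coordinates $\bar X^{(i)}=\bar u_i^\top X$ and $\bar Y^{(i)}=\bar v_i^\top Y$; we do not need the evaluation. They also write the maximum below over $i\le d$, bounding the other half of the terms by this half in their proof. The two maxima agree when $\beta_{i1}^2-\beta_{d+i,1}^2=\EE[\bar X^{(i)}\bar Y^{(i)}\bar X^{(1)}\bar Y^{(1)}]$ is nonnegative for all $i\le d$, as for centered Gaussian data. In general they differ by a factor that does not depend on $\epsilon$.}

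\begin{corollary}\label{original}
Suppose that Assumption \ref{data} holds. Start at any $w_0=P_j$ with $\beta_{1j}>0$, or at any other point allowed by Assumption \ref{start}. For sufficiently small $\epsilon$, there are
\[
\eta\asymp\frac{\epsilon(\lambda_1-\lambda_2)}{d\max_i\beta_{i1}^2}
\qquad\text{and}\qquad
N=O\left[\frac{d\max_i\beta_{i1}^2}{\epsilon(\lambda_1-\lambda_2)^2}\log\frac d\epsilon\right],
\]
with absolute implied constants, such that $\err_N\le3\epsilon$ with probability at least $3/4$.
\end{corollary}

Appendix \ref{app:main} proves the theorem and the corollary. The bound \eqref{rate} is the case $j=2$, with $\max_i\beta_{i1}^2$ absorbed in the constant.

\subsection{Extensions to $m\neq d$ and to Missing Values}

Theorem \ref{main} already allows unequal dimensions and a rank-deficient $\Sigma_{XY}$. Now suppose that each entry of each sample is observed with probability $p>0$, independently of everything else, and is otherwise set to zero. The resulting vectors satisfy $\EE[\tilde X\tilde Y^\top\mid X,Y]=p^2XY^\top$. Hence $(\tilde X/p,\tilde Y/p)$ has the same matrix $\Sigma_{XY}$ and satisfies Assumption \ref{data}. By Jensen's inequality it also satisfies Assumption \ref{start}, with the same $\beta_0$. So the theorem applies to \eqref{update} run on $(\tilde X,\tilde Y)$ with step size $\eta/p^2$, where $\sigma$ is computed for $(\tilde X/p,\tilde Y/p)$.

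\section{Discussions}

The three phases of \citet{chen2017} describe the vector $w_k$, and our proof does not need them. The rescaled vector $z_k$ behaves in the same way throughout the run: its leading coordinate is a martingale and the rest contracts. From a saddle point, the orthogonal part has to fall from size $1$ to the size $\sqrt\eta$ of the signal, and then by another factor $\sqrt\eta$. This accounts for the horizon \eqref{horizon}. We close with two limitations, both shared with the original result.
\begin{enumerate}
\item The threshold $\epsilon_0$ depends on the distribution and is not explicit. The PCA bounds of \citet{jain2016} and \citet{chou2020} are nonasymptotic under their stronger assumptions. An explicit threshold here would call for a higher moment and a Berry--Esseen bound in Step II.
\item We treat only the leading singular pair and a constant step size.
\end{enumerate}

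\appendix

\section{Detailed Proofs in Section \ref{sec:linear}}

\subsection{Proof of Proposition \ref{rescale}}\label{app:rescale}

\begin{proof}
For $k<\tau$, the definitions give
\[
a_k(I-\eta_k\Gamma+\eta_k\Xi_k)=a_kI-\eta\Gamma+\eta\Xi_k=I+\eta(A_k-s_kI),
\]
so $w_k=G_kz_k$ for $k\le\tau$, by \eqref{stacked} and induction. The event $\{k<\tau\}$ belongs to $\cF_k$. On it we have $|\rho_k|\le\frac32\lambda_1$, $|s_k|\le\frac32\norm{A_k}$ and $\EE_ks_k=\rho_k$. Off it we have $\eta_k=\eta$ and $\Xi_k=A_k-Q$. Since $\EE\norm{A}^2<\infty$, \eqref{coeff} follows in both cases.
\end{proof}

\section{Detailed Proofs in Section \ref{sec:global}}

\subsection{Proof of Proposition \ref{moments}}\label{app:moments}

\begin{proof}
By \eqref{spectrum} and \eqref{coeff},
\[
\EE_k\norm{z_{k+1}}^2=\norm{(I-\eta_k\Gamma)z_k}^2+\eta_k^2\,\EE_k\norm{\Xi_kz_k}^2\le(1+C\eta^2)\norm{z_k}^2.
\]
Thus $(1+C\eta^2)^{-k}\norm{z_k}^2$ is a supermartingale. Since $(1+C\eta^2)^N\le e^{C\kappa^2}\le2$, we get $\EE\norm{z_k}^2\le2$, and optional sampling gives the bound conditional on $\cF_\theta$. Next, $M_{k+1}-M_k=\eta_k\hw^\top\Xi_kz_k$, so $M_k$ is a martingale and $\EE M_k^2\le\mu^2$.

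Since $Q\hw$ is parallel to $\hw$, we have $(\Xi_kz_k)^\perp=M_k(A_k\hw)^\perp+(\Xi_kz_k^\perp)^\perp$. Projecting \eqref{linear} and squaring gives
\begin{align*}
\EE_k\norm{z_{k+1}^\perp}^2&\le(1-\gamma\eta_k)^2\norm{z_k^\perp}^2+\eta_k^2\big(2\sigma^2M_k^2+C\norm{z_k^\perp}^2\big)\\
&\le\omega\norm{z_k^\perp}^2+3\eta^2\sigma^2M_k^2,\qquad\text{where }\omega=1-2\gamma\eta+C\eta^2.
\end{align*}
Hence $\EE\norm{z_k^\perp}^2\le\omega^k+3\eta^2\sigma^2\mu^2/(1-\omega)$. This proves \eqref{perp}, because $\omega^k\le e^{-2\gamma\eta k+C\kappa^2}\le2e^{-2\gamma\eta k}$ and $1-\omega\ge\frac32\gamma\eta$.
\end{proof}

\subsection{Proof of Proposition \ref{smallball}}\label{app:smallball}

We use the Lindeberg theorem \citep[Theorem 3.4.10]{durrett2019}. For each $n$, let $\xi_{n,k}$ be finitely many independent centered variables. Suppose that $\sum_k\EE\xi_{n,k}^2\to b^2$, and that $\sum_k\EE[\xi_{n,k}^2;|\xi_{n,k}|>t]\to0$ for every $t>0$. Then $\sum_k\xi_{n,k}$ converges in law to $bZ$, where $Z$ is standard normal. (For $b=0$ this is Chebyshev's inequality.)

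\begin{proof}
Let $D=I-\eta\Gamma$ and $y_k=D^kw_0^\perp$. By \eqref{spectrum}, $y_k$ is orthogonal to $\hw$, $\norm{y_k}\le(1-\gamma\eta)^k$, and $D^kw_0=M_0\hw+y_k$. Define
\[
S=\eta\sum_{k<N}\hw^\top A_ky_k,\qquad\mu_0^2=M_0^2+\EE S^2.
\]
The terms of $S$ are independent and centered, so $\mu_0=\norm{M_0+S}_{L^2}$.

We first bound $\mu_0$ from below. Since $\norm{y_k-w_0}\le|M_0|+2\lambda_1k\eta$, Assumption \ref{start} gives
\[
\norm{\hw^\top Ay_k}_{L^2}\ge\beta_0-C(|M_0|+k\eta).
\]
So for some constant $c>0$, either $|M_0|\ge c$, or every term of $S$ with $k\le c/\eta$ has variance at least $\eta^2\beta_0^2/4$. As $N\eta\to\infty$, both cases give $\mu_0^2\ge\eta/C$.

Next we compare $M_N$ with $M_0+S$. Unrolling \eqref{linear},
\[
z_k-D^kw_0=\sum_{j<k}D^{k-1-j}(\eta-\eta_j)\Gamma z_j+\sum_{j<k}D^{k-1-j}\eta_j\Xi_jz_j.
\]
By \eqref{coeff} and \eqref{perp}, the first sum has $L^2$ norm at most $CN\eta^2=C\kappa^2$. The second has orthogonal terms, so its $L^2$ norm is at most $C\kappa$. Therefore $\norm{\eta_kz_k-\eta y_k}_{L^2}\le C\eta(|M_0|+\kappa)$. Since $\hw^\top\Xi_ky_k=\hw^\top A_ky_k$, orthogonality of martingale differences now yields
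\begin{align}\label{close}
\norm{M_N-M_0-S}_{L^2}=\Big\lVert\sum_{k<N}\hw^\top\Xi_k(\eta_kz_k-\eta y_k)\Big\rVert_{L^2}\le C\kappa(|M_0|+\kappa)=o(\mu_0),
\end{align}
where we used $|M_0|\le\mu_0$ and $\kappa^2=o(\sqrt\eta)$. In particular $\mu/\mu_0\to1$, so $\mu^2\ge\eta/C$.

Finally, the $k$-th term of $S/\mu_0$ is at most $C\sqrt\eta(1-\gamma\eta)^k\norm{A_k}$ in absolute value. Summing a geometric series bounds the Lindeberg sum by $C\,\EE[\norm{A}^2;\,C\sqrt\eta\norm{A}>t]$, which tends to zero. Every sequence $\eta\to0$ has a subsequence along which $(M_0,\norm{S}_{L^2})/\mu_0\to(b_0,b_1)$, where $b_0^2+b_1^2=1$. Along it, $M_N/\mu$ converges in law to $b_0+b_1Z$, by the Lindeberg theorem and \eqref{close}. So it suffices to show that $\PP(|b_0+b_1Z|\le\delta)\le2\delta$. If $b_1=0$, this probability is zero. Otherwise, since $te^{-t^2/2}\le1$, the density of $b_0+b_1Z$ at any $x\in[-\frac14,\frac14]$ is at most
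\[
\frac1{\sqrt{2\pi}\,\max\{b_1,|x-b_0|\}}\le\frac1{\sqrt{2\pi}\,(1/\sqrt2-1/4)}<1.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{sphere}}\label{app:sphere}

\begin{proof}
Squaring \eqref{stacked} gives $r_{k+1}=(1-2\eta s_k)r_k+\eta^2\norm{(A_k-s_kI)w_k}^2$. Work on the event $\{k<\tau\}$. Since $|1-t|\le1-t+t^2$ for all real $t$,
\[
\EE_k|r_{k+1}|\le(1-2\eta\rho_k)|r_k|+C\eta^2.
\]
From $|\rho_k|\le\frac32\lambda_1$ and $\gamma\le\lambda_1$ we get
\[
(1-2\eta\rho_k)\,a_k^{-3/2}\le1-\tfrac12\eta(3\lambda_1+\rho_k)+C\eta^2\le1-\tfrac12\gamma\eta.
\]
Also $1/G_k=\norm{z_k}/\norm{w_k}\le\sqrt2\norm{z_k}$. Hence $R_k=|r_k|/G_k^{3/2}$ satisfies
\begin{align}\label{drift}
\EE_kR_{k+1}\le\big(1-\tfrac12\gamma\eta\big)R_k+C\eta^2\norm{z_k}^{3/2}\qquad\text{on }\{k<\tau\}.
\end{align}

Put $q_k=\mu^{3/2}+e^{-\gamma\eta k/2}$, so that $q_{k+1}\ge(1-\frac12\gamma\eta)q_k$. Proposition \ref{moments} gives $\EE\norm{z_k}^2\le2(\mu^2+e^{-2\gamma\eta k})$, and so $\EE\norm{z_k}^{3/2}\le2q_k$ by Jensen's inequality. Divide \eqref{drift} by $q_{k+1}$ and sum over $k$. As $R_0=0$,
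\begin{align}\label{sum}
\EE\frac{R_\tau}{q_\tau}=\sum_{k<N}\EE\Big[\frac{R_{k+1}}{q_{k+1}}-\frac{R_k}{q_k};\,k<\tau\Big]\le CN\eta^2=C\kappa^2.
\end{align}

It remains to undo the rescaling. For every $r\ge-1$ we have $\min\{|r|,1\}(1+r)^{3/4}\le2|r|$. With $r=r_\tau$ and $w_\tau=G_\tau z_\tau$, this says
\begin{align}\label{undo}
\min\{|r_\tau|,1\}\,\norm{z_\tau}^{3/2}\le2R_\tau.
\end{align}
Moreover $\mu/\norm{z_\tau}=O_\PP(1)$. Indeed, $\EE[M_N^2\mid\cF_\tau]\le2\norm{z_\tau}^2$ by Proposition \ref{moments}, so Markov's inequality and Proposition \ref{smallball} give, for $\delta\in(0,1/4]$,
\[
\PP\big(\norm{z_\tau}\le\delta^2\mu\big)\le\PP\big(|M_N|\le\delta\mu\big)+\PP\big(|M_N|>\norm{z_\tau}/\delta\big)\le2\delta+2\delta^2+o(1).
\]
Together with \eqref{sum}, \eqref{undo} and $\mu^2\ge\eta/C$, this yields
\[
\min\{|r_\tau|,1\}=O_\PP(\kappa^2)\,\frac{q_\tau}{\mu^{3/2}}=O_\PP(\kappa^2)\big(1+\eta^{-3/4}e^{-\gamma\eta\tau/2}\big).
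\]
Since $\kappa^2\eta^{-3/4}\to0$, we have $\PP(|r_\tau|>1/2)\to0$, and hence $\PP(\tau=N)\to1$. When $\tau=N$, the exponential is at most $\sqrt\eta$. The same display then gives $r_N=O_\PP(\kappa^2\eta^{-1/4})=o_\PP(\sqrt\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{original}}\label{app:main}

\begin{proof}
Let $\delta=\nu/5$, so that $\eta=\delta^3\gamma\epsilon/\sigma^2$. By Markov's inequality, \eqref{perp} and $\mu^2\ge\eta/C$,
\[
\PP\big(\norm{z_N^\perp}^2>\epsilon\delta^2\mu^2\big)\le\frac{2\eta^{2K}}{\epsilon\delta^2\mu^2}+\frac{2\eta\sigma^2}{\gamma\epsilon\delta^2}\le C\eta^{2K-2}+2\delta.
\]
By Propositions \ref{smallball} and \ref{sphere}, with probability at least $1-4\delta-o(1)$ we therefore have
\[
\tau=N,\qquad|r_N|\le\sqrt\epsilon/5,\qquad|M_N|>\delta\mu,\qquad\norm{z_N^\perp}\le\sqrt\epsilon\,\delta\mu.
\]
On this event $w_N=G_Nz_N$, and \eqref{split} gives $\err_N\le2(\sqrt\epsilon/5+\sqrt\epsilon)^2\le3\epsilon$. The $o(1)$ term is uniform over the starts in Assumption \ref{start}, because $w_0$ was allowed to depend arbitrarily on $\eta$. It is at most $\delta$ for small $\epsilon$, which proves the theorem.

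For the corollary, $w_0=P_j$ satisfies Assumption \ref{start} with $\beta_0=\beta_{1j}$. The vectors $P_i$ form an orthonormal basis, so $\EE\norm{(A\hw)^\perp}^2=\sum_{i=2}^{2d}\beta_{i1}^2$. Apply the theorem with $\sigma^2=2d\max_i\beta_{i1}^2$, $\nu=1/4$ and $K=2$, and note that $\log(1/\eta)\le2\log(d/\epsilon)$ for small $\epsilon$.
\end{proof}

\end{document}
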